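\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The price of symmetry in the computation of Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The computational graph of a gradient is its own mirror image. Griewank and Walther's Rule~16 recommends maintaining this symmetry while the Hessian is accumulated, and Gower and Mello's \texttt{edge\_pushing} algorithm does so. We prove that the rule can cost a polynomial factor in each of the three standard elimination methods, even for programs made of unary and binary operations. For $n$ variables and $\ell$ operations, the best symmetric vertex elimination has worst-case cost $\min\{n^2\ell,\ell^2\}$ up to logarithmic factors, against $O(n\ell)$ without symmetry. For edge and face elimination, we construct functions that admit an edge elimination of cost $T$, while every symmetric elimination costs at least $T^{18/17-o(1)}$. In the other direction, we give a symmetric edge elimination of cost $O((d+1)\ell)$, where $d$ is the degeneracy of the Hessian's sparsity pattern. It shows that the exponent $18/17$ cannot be raised above $3/2$.
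\end{abstract}

\section{Introduction}

Optimization methods of Newton type need a Hessian at every iteration, and Automatic Differentiation (AD) supplies it to machine precision. If a function of $n$ variables is evaluated with $\ell$ elementary operations, its Hessian can be obtained from $n$ Hessian-vector products in $O(n\ell)$ operations~\cite{Christianson}. For sparse Hessians, graph coloring reduces the number of products~\cite{GTPW}. A more flexible approach applies the chain rule directly to the computational graph of the gradient, by eliminating its vertices~\cite{GR}, edges or faces~\cite{Naumann} in a well chosen order.

This graph is symmetric, and Rule~16 of Griewank and Walther \cite[p.~240]{GW} says that the symmetry should be ``exploited and maintained'' during the accumulation. Bhowmick and Hovland~\cite{BH} detect the symmetry in order to perform only one operation from each mirror pair. Gower and Mello~\cite{GM} fold the graph along its axis and derive \texttt{edge\_pushing}, which they present as an algorithm conforming to the rule. It has since been refined and reimplemented~\cite{WGP,Petra}. Wang, Pothen and Hovland~\cite{WPH} identified it as symmetric vertex elimination in reverse topological order, which invites a search for better symmetric orders.

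Maintaining symmetry saves at most a factor of two, and it restricts the admissible orders. The rule is therefore safe only if some symmetric order is always nearly optimal. The literature on orders does not address this point. It shows that optimal vertex elimination is NP-complete~\cite{Bentert}, that the forward and reverse orders can be far from optimal~\cite{Crane}, that edge and face elimination can save multiplications~\cite{Naumann}, and that the bracketing of a chain of Hessians matters~\cite{NB}. We know of no earlier asymptotic separation between the best symmetric elimination and the best unrestricted one.

We prove such a separation for all three methods. For vertex elimination, symmetry can cost a factor $\Omega(n/\log n)$, and we determine its worst-case cost up to logarithmic factors. In particular, no reordering of \texttt{edge\_pushing} attains the bound $O(n\ell)$. Symmetric edge elimination does attain that bound, as a simple algorithm will show. Nevertheless our main result, Theorem~\ref{thm:main}, is that symmetric edge elimination, and even symmetric face elimination, can be polynomially more expensive than unrestricted edge elimination.

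Section~\ref{sec:prelim} recalls the gradient graph and the elimination methods. Section~\ref{sec:model} develops a model that describes an elimination one path at a time. We apply it to vertex elimination in Section~\ref{sec:vertex}, and to edge and face elimination in Section~\ref{sec:face}. The symmetric algorithm is the subject of Section~\ref{sec:alg}, and the last section lists what remains open.

\section{Preliminaries: Hessian accumulation by elimination}\label{sec:prelim}

Let $f\colon\mathbb R^n\to\mathbb R$ be given by a list of $\ell$ twice continuously differentiable intermediate functions, each unary or binary. Its computational graph $G$ has a node for each variable and each intermediate function, and an arc $(u,v)$ when $u$ is an argument of $v$.

The \emph{gradient graph} $G^g$ consists of $G$, its \emph{left half}, a copy of $G$ with nodes $\bar v$ and reversed arcs, its \emph{right half}, and the \emph{nonlinear arcs}. The nonlinear arc $(u,\bar v)$ is present when some intermediate function has a second derivative with respect to its arguments $u$ and $v$, possibly equal, that is not identically zero. The variables $x_1,\dots,x_n$ are the \emph{inputs}, the nodes $\bar x_1,\dots,\bar x_n$ are the \emph{outputs}, and all other nodes are \emph{inner}. With the arc weights of \cite[Section~3]{GM},
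\[
\frac{\partial^2 f}{\partial x_i\partial x_j}=\sum_{P\text{ from }x_i\text{ to }\bar x_j}\ \prod_{a\in P}\text{weight}(a).
\]
A path from an input to an output is \emph{complete}. Exchanging every $v$ with $\bar v$ and reversing the direction turns a complete path $P$ into its \emph{mirror} $\bar P$.

We set aside arcs that go directly from an input to an output, since they require no multiplication. We also delete inner nodes and arcs that lie on no complete path. The number of remaining arcs is denoted by $m$, and $m\le 8\ell$.

The \emph{front elimination} of an arc $(u,v)$, with $v$ inner, multiplies its weight by that of each arc $(v,w)$ and adds the product to the arc $(u,w)$, which is created if necessary. Then $(u,v)$ is deleted. The \emph{back elimination} of an arc $(v,w)$ does the same with each arc $(u,v)$ and deletes $(v,w)$. These are the \emph{edge eliminations}. An inner node left without predecessors or without successors is deleted with its arcs. The \emph{elimination of a vertex} $v$ is the front elimination of all arcs entering $v$.

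\emph{Face elimination}~\cite{Naumann} works on a directed graph whose nodes we call \emph{blocks} and whose arcs we call \emph{links}. A block has a value, and a tail and a head in $G^g$. Initially the blocks are the arcs of $G^g$, and $a$ is linked to $b$ when the head of $a$ is the tail of $b$. Eliminating the link from $a$ to $b$ deletes it and creates a new block, whose value is the product of their values. The new block has the tail and incoming links of $a$, and the head and outgoing links of $b$. We call this a multiplication \emph{at} the head of $a$. Blocks with the same tail, head and links may be merged by adding their values. Blocks on no linked chain from an input to an output may be discarded. These last two operations are compulsory in~\cite{Naumann}, and leaving them optional only strengthens our lower bounds.

An edge elimination is a sequence of such steps, with the same multiplications. From now on a vertex, edge or face elimination of $G^g$ means a sequence of steps of that kind that ends with no links, and so yields the Hessian. Its \emph{cost} is the number of multiplications. For example, if the vertices are eliminated in a topological order of $G^g$, then each has at most $n$ predecessors, and only its original successors, when its turn comes. This order costs at most $nm$.

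\section{Path model}\label{sec:model}

Fix a face elimination. At every moment, a complete path $P$ is represented by a chain of linked blocks, its \emph{parse}. Initially this is the list of arcs of $P$. When the link from $a$ to $b$ is eliminated, an occurrence of $a,b$ as consecutive blocks is replaced by the new block. Merged blocks are simply renamed.

The tails and heads of the blocks in the parse are the current \emph{cuts} of $P$. A cut that is lost never returns, and in the end only the two ends of $P$ remain. A pair $(u,w)$ is a \emph{chord} of $P$ if $u,w$ are consecutive cuts at some moment. If $u,v,w$ are consecutive cuts when $v$ is lost, then $(u,v,w)$ is a \emph{triangle} of $P$. Three facts follow at once.
\begin{itemize}
\item Each multiplication determines one triple of nodes. So the number of distinct triangles, over all complete paths, is at most the cost.
\item A chord $(u,w)$ that is not an arc of $P$ comes from a triangle $(u,v,w)$, and then $(u,v)$ and $(v,w)$ are chords.
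\item Let $x$ be the first node of $P$, and let $u_0,u_1,\dots$ be the nodes, in order, for which $(x,u_j)$ is a chord. Then $u_0$ is the second node of $P$, and each $(x,u_j,u_{j+1})$ is a triangle. We call these nodes the \emph{fan} of $P$.
\end{itemize}

Paths that share a subpath cannot be treated independently, as the next proposition shows.

\begin{proposition}\label{prop:splice}
Let $P$ and $Q$ be complete paths with a common subpath from $u$ to $v$, where $u\ne v$. Let $R$ follow $P$ up to $v$ and $Q$ afterwards. As long as $u$ and $v$ are cuts of both $P$ and $Q$, the parse of $R$ coincides with that of $P$ up to $v$, and with that of $Q$ from $u$ on.
\end{proposition}

\begin{proof}
This holds initially. Suppose it holds before a step that leaves $u$ and $v$ as cuts of $P$ and $Q$. Two consecutive blocks of $R$ lie both before $v$ or both after $u$. They are therefore consecutive in $P$ or in $Q$, and the step joins them in $R$ exactly when it joins them there. In particular, the pair meeting at $u$ belongs to $P$ and the pair meeting at $v$ belongs to $Q$, so neither is joined. A merge renames blocks in the same way in all three parses.
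\end{proof}

We can now say what it means to maintain symmetry.

\begin{definition}\label{def:sym}
An elimination is \emph{symmetric} if it can be divided into rounds such that
\begin{enumerate}
\item[(a)] in each round, all multiplications are at one node $v$ or at its mirror $\bar v$;
\item[(b)] after each round, the cuts of $\bar P$ are the mirrors of the cuts of $P$, for every complete path $P$.
\end{enumerate}
\end{definition}

Eliminating the vertices $v$ and $\bar v$ is such a round, so \texttt{edge\_pushing} is covered. So is the front elimination of $(u,v)$, with $v\neq\bar u$, followed by the back elimination of $(\bar v,\bar u)$. Indeed, the first step removes the cut $v$ from exactly those paths in which $u,v$ are consecutive cuts, and it does not change whether $\bar v,\bar u$ are consecutive. More generally, the definition allows a face elimination to be followed by any number of steps at the same node and its mirror that restore the symmetry.

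\begin{proposition}\label{prop:mirror}
In a symmetric elimination, if $(u,w)$ is a chord of $P$ with both ends in the same half, then $(\bar w,\bar u)$ is a chord of $\bar P$.
\end{proposition}

\begin{proof}
During a round, $P$ loses at most one cut in each half. Hence $u,w$ are consecutive cuts at the beginning or at the end of some round, when the cuts of $P$ and $\bar P$ are mirror images.
\end{proof}

Our examples are built from levels. A \emph{level} has a finite set $L$ of Boolean coordinates, and one node for each of the $2^{|L|}$ assignments. We use the same letter for a level and for its coordinate set, and we write $[v]$ for the coordinate set of the level of a node $v$. To \emph{join} $L$ to $L'$ is to put an arc from each node of $L$ to each node of $L'$ that agrees with it on $L\cap L'$. This gives every node of $L'$ exactly $2^{|L\setminus L'|}$ predecessors in $L$. Each node of a level, other than an input, computes a linear combination of its predecessors with arbitrary nonzero coefficients.

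A level without successors is \emph{terminal}, and comes with a \emph{shared set} $\Sigma\subseteq L$. For each unordered pair of its nodes $y,y'$ that agree on $\Sigma$, including $y=y'$, the program multiplies their values. The function $f$ is the sum of all these products, formed by binary additions. The product and sum nodes lie on no complete path. Thus $G^g$ consists of the levels, their mirrors, and the nonlinear arcs $(y,\bar y')$.

A \emph{route} is the sequence of levels visited by a complete path. Along a route with shared set $\Sigma$, we rename each coordinate $c\notin\Sigma$ of the right half as $\bar c$. The two halves then have only $\Sigma$ in common. In our examples every coordinate occupies consecutive levels of a route, so the paths of the route correspond bijectively to the assignments of all its coordinates. For nodes on such a path, define
\[
\dim(u,v,w)=\bigl|[u]\cup[v]\cup[w]\bigr|.
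\]
Three levels of dimension $t$ carry exactly $2^t$ triples that lie on a path of the route.

\begin{proposition}\label{prop:count}
In an elimination of cost $T$, a uniformly random path of a given route has a triangle of dimension at least $t$ with probability at most $T2^{-t}$.
\end{proposition}

\begin{proof}
At most $T$ triples occur as triangles. The path contains a given triple of dimension at least $t$ with probability at most $2^{-t}$.
\end{proof}

Bounding the share of the terms that one multiplication can serve is a familiar device for monotone circuits; see Jerrum and Snir~\cite{JS}.

\section{Symmetric vertex elimination}\label{sec:vertex}

Let $n=2^p$ and $M=2^h$, with $1\le p\le h$. Take the input level $X=\{\alpha_1,\dots,\alpha_p\}$ and the levels
\[
L_i=\{\beta_1,\dots,\beta_i,\alpha_{i+1},\dots,\alpha_h\},\qquad i=0,\dots,h,
\]
joined in this order. The level $L_h$ is terminal, with all its coordinates shared. Thus $f$ is a sum of $M$ squares of linear forms, which are evaluated with the data flow of a fast Fourier transform. We have $\ell<(h+3)M$ and $m=(4h+3)M$.

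\begin{theorem}\label{thm:vertex}
This function has a vertex elimination of cost at most $(4h+3)nM$. Every symmetric vertex elimination costs at least $\frac12M\min\{n^2,M\}$.
\end{theorem}

\begin{proof}
The topological order gives the first bound. For the second, we use only that the two halves are eliminated in the same relative order.

Call a path from $X$ to $L_h$ \emph{short-sighted} if its last eliminated node lies in a level $L_i$ with $i<p$. A uniformly random complete path $P$ consists of a path $\pi$ from $X$ to $L_h$, a nonlinear arc, and the mirror of a path $\pi'$ with the same endpoint. Given this endpoint, $\pi$ and $\pi'$ are independent and identically distributed. So with probability at least $1/2$, either both are short-sighted or neither is.

If neither is, the last eliminated node of $P$ lies in $L_i$ or $\bar L_i$ with $i\ge p$. It forms a triangle with the two ends of $P$. The three coordinate sets are disjoint, so the dimension is $h+2p$.

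If both are, assume that the left half of $P$ is the first to lose all its inner cuts; the other case is the mirror image. The last of these cuts is lost in a triangle $(x,v,w)$, where $v\in L_i$ with $i<p$, and $w$ is an inner node of the right half. The set $X\cup L_i$ contains $\alpha_1,\dots,\alpha_h$, and $[w]$ consists of $h$ other coordinates. The dimension is at least $2h$.

Proposition~\ref{prop:count}, with $t=\min\{h+2p,2h\}$, completes the proof.
\end{proof}

For $M=n^2$ the two bounds are $O(n^3\log n)$ and $n^4/2$. At $n=512$ every symmetric order already loses, even if it is charged for only half of its multiplications. These functions are essentially the worst possible.

\begin{corollary}
Let $S(n,\ell)$ be the largest cost of an optimal symmetric vertex elimination, over all functions with at most $n\ge2$ variables and at most $\ell\ge 8$ operations. Then
\[
\Omega\!\left(\frac{\min\{n^2\ell,\ell^2\}}{\log^2\ell}\right)\le S(n,\ell)\le O\bigl(\min\{n^2\ell,\ell^2\}\bigr).
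\]
\end{corollary}

\begin{proof}
For the lower bound, apply Theorem~\ref{thm:vertex} with $M=\Theta(\ell/\log\ell)$, taking for $2^p$ the largest power of two not exceeding $\min\{n,M\}$.

For the upper bound, eliminate the pairs $v,\bar v$ in reverse topological order of $G$. Then $v$ has at most two predecessors and $\bar v$ at most two successors, so the cost is $O(\ell^2)$. Alternatively, use a topological order of $G$. The predecessors of $v$ are then inputs, and its successors are outputs or original successors. The mirror statement holds for $\bar v$. The pair costs at most $2n(\deg^+(v)+n)$, where $\deg^+$ is the original out-degree in $G^g$, and the total is $O(n^2\ell)$.
\end{proof}

\section{Symmetric edge and face elimination}\label{sec:face}

\subsection{Development}

The preceding functions are easy for symmetric edge elimination, as Section~\ref{sec:alg} will show. Edge elimination also has a more general resource. In a long sequence of levels, it can connect each level to the one $r$ positions earlier. This splits the sequence into $r$ disjoint \emph{strands}, which may then be eliminated in different orders. If each step of the sequence exchanges one coordinate, the splitting multiplies the number of arcs by about $2^r$.

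We turn this exponential growth into a separation. Our function poses $2k$ tasks. Each needs a strand in one of the two halves, and no two can share a strand. An unrestricted elimination places $k$ tasks in each half. A symmetric one needs $2k$ strands in both halves, and pays an additional factor $2^k$.

Let $k\ge2$ be a power of two, and put $N=2^k$ and $\lambda=4k^3$. Let $J=\mathbb F_2^{1+\log_2k}$, so that $|J|=2k$. The coordinates are the elements of the disjoint sets
\[
U=J\times\mathbb F_2\times\{1,2\},\qquad A,\qquad D,\qquad E,\qquad\{\nu_1,\dots,\nu_{\lambda+2k}\},
\]
where $|U|=8k$, $|A|=5k$, $|D|=k$ and $|E|=4k$. Put $V_i=\{\nu_{i+1},\dots,\nu_{i+2k}\}$ and, for $s\in J$,
\[
R_s=\{(y,\langle s,y\rangle,j):y\in J,\ j=1,2\},\qquad
O_s=\{(y,\langle s,y\rangle,1):y\in J\},\qquad I_s=U\setminus R_s .
\]
These three sets have sizes $4k$, $2k$ and $4k$. The graph has four kinds of parts, and consecutive levels within each part are joined.
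\begin{itemize}
\item \emph{Feeder $b$}, for $b\in J$, starts with the input level $X_b=O_b\cup A$. It continues with levels $F_{b,0},\dots,F_{b,5k}$, where $F_{b,0}=O_b\cup A\cup V_0$. Each of the $5k$ steps removes a coordinate of $A$, and each of the last $4k$ also inserts a coordinate of $I_b$. The last level is $Z_b=F_{b,5k}=O_b\cup I_b\cup V_0$.
\item The \emph{collector} consists of $2k$ levels with coordinates $U\cup D\cup V_0$. Each $Z_b$ is joined to a different one of them. The last one is called $C_0$.
\item The \emph{trunk} consists of the levels $C_i=U\cup D\cup V_i$, for $i=0,\dots,\lambda$.
\item \emph{Branch $s$}, for $s\in J$, starts with a copy of $C_\lambda$, to which $C_\lambda$ is joined. Each of its $4k$ steps exchanges a coordinate of $U\setminus R_s$ for one of $E$. Its last level, $R_s\cup E\cup D\cup V_\lambda$, is terminal with shared set $\Sigma_s=R_s\cup E\cup V_\lambda$.
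\end{itemize}
Every node has at most two predecessors. The resulting function $f_k$ has $n=2kN^7$ variables and $\ell=\Theta(kN^{12})$ operations.

\begin{theorem}\label{thm:main}
The function $f_k$ has an edge elimination of cost $O(k^7N^{17})$. Every symmetric face elimination, and hence every symmetric edge or vertex elimination, costs at least $N^{18}/(160k^4)$.
\end{theorem}

The two bounds are proved in the next two subsections, with the following terminology. A route is a triple $(b,s,b')$: it starts in feeder $b$, crosses the axis in branch $s$, and ends in the mirror of feeder $b'$. Nodes of the collector, the trunk, the branches and their mirrors are \emph{wide}, and have $11k$ coordinates. Nodes of the levels $F_{b,i}$ and their mirrors are \emph{narrow}, and have at least $8k$. Two consecutive levels of a feeder have at most $9k$ coordinates together.

If $b\ne s$, then $\langle b,y\rangle=\langle s,y\rangle$ for exactly half of the vectors $y$. Hence $|O_b\setminus R_s|=k$ and $|I_b\setminus R_s|=2k$. Also $F_{s,i}\cap R_s=O_s$. For $b\neq s$ this gives
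\begin{align}
|X_s\setminus R_s|&=5k,& |Z_b\setminus R_s|&=5k,\label{eq:good}\\
|X_b\setminus R_s|&=6k,& |F_{s,i}\setminus R_s|&\ge6k.\label{eq:bad}
\end{align}
Informally, it is cheap to cross branch $s$ starting from the beginning of feeder $s$, or from the end of any other feeder. The opposite choices are expensive.

\subsection{An unsymmetric elimination}

A \emph{pass} is the front elimination, or the back elimination, of all current arcs between two given levels. To \emph{pull a level back} is to apply back elimination passes to the arcs entering it. Split $J$ into two sets $J_1,J_2$ of size $k$.

\emph{Stage 1: forming strands.} Let $\phi$ map $J_1$ bijectively to $\{1,\dots,k\}$, and let $\phi=0$ on $J_2$. In the left half, pull the first level of each branch $s$ back to $C_{\lambda-\phi(s)}$. For $i=\lambda,\dots,k+1$, in this order, pull $C_i$ back to $C_{i-k-1}$. For $i=k,\dots,0$, pull $C_i$ back through the collector to the levels $Z_b$. Since the indices decrease, the levels being crossed still have their original incoming arcs.

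The trunk now consists of $k+1$ disjoint strands, one for each residue of $i$ modulo $k+1$. Each branch in $J_1$ is fed by a \emph{private} strand, and the remaining \emph{public} strand feeds all branches in $J_2$. For each $s\in J_1$, take the arcs from $Z_s$ to the private strand of $s$, and pull them further back through feeder $s$ to $X_s$.

Each triangle so far uses only $A\cup U\cup D$ and at most $3k+1$ consecutive coordinates $\nu_j$. Its dimension is therefore at most $17k+1$. Perform the mirror construction in the right half, \emph{with $J_1$ and $J_2$ exchanged}.

\emph{Stage 2: crossing the axis.} Treat each $s\in J_1$ in turn. The arcs entering its private strand come from $X_s$ and from the levels $Z_b$ with $b\ne s$. Front eliminate these arcs, and the arcs that replace them, level by level until they reach the outputs. They travel along the private strand, branch $s$, its mirror, the public strand of the right half, and the mirrored feeders. The arcs needed by the other branches are not changed.

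Consider a triangle $(z,u,w)$ of this process, on a route through branch $s$. We have $|[z]\setminus R_s|=5k$ by \eqref{eq:good}. If $u$ is wide, then $R_s\subseteq[u]$ and $|[u]\cup[w]|\le12k+1$, so the dimension is at most $17k+1$. If $u$ is narrow, then $|[z]|\le8k$ and $|[u]\cup[w]|\le9k$, so it is at most $17k$. Afterwards treat each $s\in J_2$ by the mirror process, from right to left.

\emph{Stage 3: removing the feeders.} Apart from finished arcs, there remain the feeders, their mirrors, arcs from the levels $Z_b$ to outputs, and arcs from inputs to the levels $\bar Z_b$. Back eliminate the arcs leaving $Z_b$ through feeder $b$, and front eliminate the arcs entering $\bar Z_b$ through its mirror. The dimensions are at most $9k+7k$.

It remains to count. By induction over edge eliminations, every path from an input to an output in the current graph is the parse of some complete path. So every multiplication is a triangle. All paths of a route have their cuts in the same levels, and a pass multiplies no triple twice. A pass therefore costs at most $2^{17k+1}$ for each of the $8k^3$ routes.

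Stage~1 has $O(k\lambda)=O(k^4)$ passes. Stage~2 moves $2k$ starting levels across $O(k^2)$ levels for each of $2k$ branches, and Stage~3 has $O(k^3)$ passes. The total cost is $O(k^7N^{17})$, which proves the first half of Theorem~\ref{thm:main}.

\subsection{Lower bound}

Fix a face elimination, and call a complete path \emph{light} if all its triangles have dimension less than $18k$. We first describe the fans of light paths.

On a route through branch $s$, let $z$ be an input or a narrow node of the left half. Let $u$ be a wide node of the left half and $w$ a wide node of the right half. The sets $[w]$, $D$ and $[z]\setminus R_s$ are pairwise disjoint, and $D\subseteq[u]$. Hence
\begin{equation}\label{eq:cross}
\dim(z,u,w)\ge12k+\bigl|[z]\setminus R_s\bigr|.
\end{equation}

\begin{proposition}\label{prop:off}
If $b\ne s$, the fan of a light path of route $(b,s,s)$ contains no wide node of the left half.
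\end{proposition}

\begin{proof}
Otherwise let $u$ be the last such node, and let $w$ be the next node of the fan. Then $w$ is in the right half, and $(x,u,w)$ is a triangle with $[x]=X_b$. If $w$ is wide, its dimension is at least $18k$, by \eqref{eq:cross} and \eqref{eq:bad}. If not, the sets $[u]$, $A$ and $[w]\setminus R_s$ are disjoint, and have at least $11k+5k+5k$ elements together. In both cases the path is not light.
\end{proof}

For $i=0,2k,4k,\dots,\lambda-2k$, call the $2k-1$ levels $C_{i+1},\dots,C_{i+2k-1}$ a \emph{window}. There are $2k^2$ windows, and they are disjoint.

\begin{proposition}\label{prop:on}
Let $P$ be a light path of route $(s,s,s)$. If the elimination is symmetric, then the fan of $P$ meets every window, or the fan of $\bar P$ does.
\end{proposition}

\begin{proof}
We first claim that a chord of $P$ between inner nodes of different halves has two wide ends. Let $(u,w)$ be a counterexample spanning the fewest arcs. It is not an arc, because nonlinear arcs have wide ends. So it comes from a triangle $(u,v,w)$. The route is its own mirror, so we may assume that $v$ is in the left half. By minimality, both ends of the chord $(v,w)$ are wide. Hence $u$ is narrow, and \eqref{eq:cross} and \eqref{eq:bad} give $\dim(u,v,w)\ge18k$. This contradiction proves the claim.

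Suppose that the last inner cut lost by $P$ is in the right half. This node belongs to the fan. If the fan misses the window $C_{i+1},\dots,C_{i+2k-1}$, then $P$ has a triangle $(x,u,w)$, where $u$ is an inner node at or before $C_i$ and $w$ is an inner node at or after $C_{i+2k}$. The node $w$ is wide: this is clear in the left half, and in the right half it follows from the claim applied to $(u,w)$. Moreover $[u]$ contains some $V_j$ with $j\le i$. The sets $[w]$, $A$ and $V_j$ are pairwise disjoint, so
\[
\dim(x,u,w)\ge 11k+5k+2k=18k,
\]
a contradiction. Thus the fan of $P$ meets every window.

If the last inner cut is in the left half, the mirror argument shows that each mirrored window contains a node joined by a chord to the last node of $P$. These chords lie in the right half. By Proposition~\ref{prop:mirror}, the fan of $\bar P$ meets every window.
\end{proof}

We now find $2k$ such fans on a single trunk path, and obtain a contradiction by exchanging feeders. The exchange is modelled on the fooling set argument of communication complexity~\cite{KN}.

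\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Suppose that a symmetric face elimination has cost $T<N^{18}/(160k^4)$. An assignment $\omega$ of all coordinates determines, for each $b,s\in J$, a path $\pi_{bs}(\omega)$ of $G$ from $X_b$ to the end of branch $s$.

Choose $\omega$ uniformly at random. For each $s$ put $\omega_{s,0}=\omega$, and choose $\omega_{s,1},\dots,\omega_{s,4k}$ independently and uniformly among the assignments that agree with $\omega$ on $\Sigma_s$. For $i\ne j$, let $P(b,s,i,j)$ consist of $\pi_{bs}(\omega_{s,i})$, a nonlinear arc, and the mirror of $\pi_{ss}(\omega_{s,j})$. This is a uniformly random path of route $(b,s,s)$. There are $(2k)^2(4k+1)4k\le80k^4$ such paths. By Proposition~\ref{prop:count}, all are light with probability greater than $1/2$.

For a fixed $s$, say that $i$ \emph{beats} $j$ if the fan of $P(s,s,i,j)$ meets every window. The assignments $\omega_{s,0},\dots,\omega_{s,4k}$ are exchangeable. So the probability that $0$ is the only index that beats no other is at most $1/(4k+1)$. The probability that this happens for some $s$ is at most $2k/(4k+1)<1/2$. Fix an outcome in which it happens for no $s$, and all the paths are light.

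The mirror of $P(s,s,i,j)$ is $P(s,s,j,i)$. By Proposition~\ref{prop:on}, of any two indices one beats the other. Hence at most one index beats no other, and by our choice that index is not $0$. For each $s$, choose an index $j_s$ beaten by $0$, and put $P_s=P(s,s,0,j_s)$.

The $2k$ paths $P_s$ pass through the same trunk nodes, those determined by $\omega$. Each window contains only $2k-1$ of these nodes, so in each window two of the fans share a node. There are $2k^2>\binom{2k}{2}$ windows. Hence there are $b\ne s$ and trunk nodes $u,v$, with $u$ before $v$, that both belong to the fans of $P_b$ and $P_s$.

Name the two paths so that the chord from the input to $u$ appears in $P_b$ no later than in $P_s$, and consider the moment when it appears in $P_b$. At that moment $u$ is a cut of both paths. So is $v$, because in either path the chord from the input to $v$ appears only after $u$ is lost. By Proposition~\ref{prop:splice}, $u$ belongs to the fan of the path that follows $P_b$ up to $v$ and $P_s$ afterwards. This path is $P(b,s,0,j_s)$, which is light, contrary to Proposition~\ref{prop:off}.
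\end{proof}

\section{A symmetric algorithm: \texttt{row\_peeling}}\label{sec:alg}

\subsection{Development}

To limit the price of symmetry, we eliminate arcs so as to finish one row and the matching column of the Hessian at a time. The algorithm \texttt{row\_peeling} is as follows.
\begin{quote}
\textbf{for} $i=1,\dots,n$\\
\hspace*{1.5em}\textbf{for} each inner node $v$, in a topological order of $G^g$\\
\hspace*{3em}\textbf{if} the arc $(x_i,v)$ is present\\
\hspace*{4.5em}front eliminate $(x_i,v)$, then back eliminate $(\bar v,\bar x_i)$.
\end{quote}

Its cost depends on the numbering of the variables. Let $\mathcal H$ be the graph in which $i\ne j$ are adjacent when $G^g$ has a path from $x_i$ to $\bar x_j$. The \emph{degeneracy} $d$ of $\mathcal H$ is the least number for which some numbering gives each variable at most $d$ earlier neighbors. We use such a numbering.

Triangular numberings of this kind go back to the substitution methods of Powell and Toint~\cite{PT} and Coleman and Mor\'e~\cite{CM}; see \cite{MR} for recent work on recovering sparse matrices from matrix-vector products. Sweeps restricted to the subgraph of one row are used by Bell and Kristensen~\cite{BK}. What we need here is that these ideas can be carried out by symmetric edge eliminations alone.

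\subsection{Complexity bounds}

\begin{theorem}\label{thm:alg}
The algorithm \texttt{row\_peeling} is a symmetric edge elimination of cost at most $4(d+1)m$.
\end{theorem}

\begin{proof}
Each pair of steps is a round, as observed after Definition~\ref{def:sym}. In iteration $i$, the front eliminations create only arcs from $x_i$ to later nodes of the topological order, and the back eliminations create only arcs into $\bar x_i$. So at the end of the iteration $x_i$ has no inner successor and, by symmetry, $\bar x_i$ has no inner predecessor. Later iterations preserve this, and after the last one no inner node remains.

When $(x_i,v)$ is eliminated, the arcs leaving $v$ are original arcs and possibly $(v,\bar x_i)$. The arcs entering $\bar v$ in the next step are original arcs and possibly $(x_i,\bar v)$. The round costs at most $2(\deg^+(v)+1)\le4\deg^+(v)$.

Let $j$ be the largest index such that $v$ reaches $\bar x_j$ in the original graph. If $v$ is handled in iteration $i$, then it still reaches an output, whose index is at least $i$. Hence $i\le j$. Also $x_i$ reaches $\bar x_j$ through $v$, so $i$ is either $j$ or an earlier neighbor of $j$. Thus $v$ is handled at most $d+1$ times, and summing over $v$ gives the bound.
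\end{proof}

Since $d<n$, the cost is always $O(n\ell)$. On the functions of Theorem~\ref{thm:vertex} with $M=n^2$, it beats every reordering of \texttt{edge\_pushing} by a factor $\Omega(n/\log n)$. The theorem also bounds the price of symmetry for each individual function.

\begin{corollary}\label{cor:upper}
If $G^g$ has a face elimination of cost $T$, then it has a symmetric edge elimination of cost at most $8T\min\{n,\sqrt T+1\}$.
\end{corollary}

\begin{proof}
Every arc is one of the sides $(u,v)$, $(v,w)$ of some triangle $(u,v,w)$, so $m\le2T$; compare \cite[Lemma~2.2]{Crane}. The graph $\mathcal H$ has a subgraph of minimum degree $d$, and hence at least $d(d+1)$ ordered pairs of adjacent indices. Each such pair $(i,j)$ requires a triangle with ends $x_i$ and $\bar x_j$. Therefore $d\le\sqrt T$, and Theorem~\ref{thm:alg} applies.
\end{proof}

\section{Conclusions and future research}

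Maintaining the symmetry of the gradient graph saves at most half of the multiplications, and it can increase their number by a polynomial factor. This holds for vertex, edge and face elimination, however the symmetric order is chosen. Rule~16 is thus a heuristic, and a search confined to the folded graph can miss every nearly optimal elimination. Our lower bounds concern these elimination methods, not arbitrary arithmetic programs, and they do not contradict the good performance reported for \texttt{edge\_pushing} on standard test functions.

The exact price for edge and face elimination remains open. In terms of the optimal unrestricted cost $T$, Theorem~\ref{thm:main} and Corollary~\ref{cor:upper} place the worst symmetric optimum between $T^{18/17-o(1)}$ and $O(T^{3/2})$. For vertex elimination the worst case is now known in terms of $n$ and $\ell$, up to logarithmic factors, but we do not know whether the ratio on an individual function can grow faster than $n$. Finally, we have counted only multiplications, and an experimental comparison of \texttt{row\_peeling} with \texttt{edge\_pushing} has yet to be made.

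\end{document}
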